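# How Much Knowledge Does an Attention Head Need? A Perspective from Factor Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

An orthogonal equivariant sequence-to-sequence function has the form $Xg(X^TX)$. An attention head has the form $WXg(Z^TX)$, and computes its coefficients from only $k$ "knowledge" vectors, the columns of $Z$. We determine which functions of the first kind can be approximated by sums of the second kind, when the number of heads and their coefficient functions are unrestricted. For $n\le d$ unit tokens in $\mathbb R^d$, they are the solutions of the differential equations whose symbols are the algebraic constraints of factor analysis with $k$ factors. Hence such a layer is universal exactly when $k$ reaches the Ledermann bound $\lceil(2n+1-\sqrt{8n+1})/2\rceil$. Both extremes occur for ordinary softmax self-attention: one layer needs $k=1$, while two copies of that layer in succession need the full Ledermann bound. For least squares on Gaussian tokens, we show that arbitrarily many heads achieve the same exponential rate in $k$ as Chebyshev iteration, and no better.

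## 1 Introduction

Ma and Ying (2022) explain the form of self-attention by a symmetry of the embedding space. Let $X\in\mathbb R^{d\times n}$ be a sequence of $n$ tokens. They show that a function with $f(QX)=Qf(X)$ for all orthogonal $Q$ can be written as
$$f(X)=Xg(X^TX).\tag{1}$$
They then introduce a knowledge matrix $Z\in\mathbb R^{d\times k}$, and discard the input $X^TX$ because it carries little information under a one-hot embedding. After adding heads for capacity, they arrive at
$$F(X)=\sum_{i=1}^m W_iXg_i(Z_i^TX).\tag{2}$$

For dense embeddings the Gram matrix $X^TX$ is informative. We ask whether the added heads recover what was discarded: *which functions (1) are limits of functions (2), when $k$ is fixed and $m$ is arbitrary?* Together the heads can see every coordinate of every token, and the $g_i$ are arbitrary. By analogy with wide two-layer networks, one might expect $k=1$ to be enough.

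In fact there are constraints that no number of heads can remove. Suppose the tokens have unit length, $n\le d$, and $G=X^TX$. We show that (1) is reached with $k=1$ only if
$$\frac{\partial^2g}{\partial G_{12}\,\partial G_{34}}=\frac{\partial^2g}{\partial G_{13}\,\partial G_{24}}.\tag{3}$$
This is Spearman's tetrad equation, with correlations replaced by derivatives. For general $k$, the constraints of the $k$-factor model give a necessary and sufficient system of equations. It follows that (2) is universal for equivariant functions if and only if $k\ge L(n)$, where
$$L(n)=\left\lceil\frac{2n+1-\sqrt{8n+1}}2\right\rceil=n-\sqrt{2n}+O(1).\tag{4}$$
For example, $L(3)=1$, $L(10)=6$ and $L(1000)=956$.

The equations also explain what is special about self-attention. Comparing one query with all keys is, apart from a triangle, the only pattern of inner products that heads with $k=1$ can process freely. Composition destroys this property completely. We prove that the coefficients of two successive softmax layers satisfy no homogeneous constant-coefficient equation at all. This gives a depth separation that holds against arbitrarily many heads, with an exact threshold.

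Finally, we give quantitative error bounds for long sequences and for least squares.

## 2 Background and related work

### 2.1 Expressive power of attention heads

The closest work is Amsel, Yehudai and Bruna (2024). They also allow arbitrary coefficient functions of a low-rank projection, and prove that nearest-neighbor targets require many such heads, in some regimes exponentially many. Sanford, Hsu and Telgarsky (2023) use communication complexity to bound the total size of a layer from below. These results bound the number of heads by a finite quantity. Our lower bounds hold for every number of heads, and come with a converse.

Bhojanapalli et al. (2020) identify a rank bottleneck for a single head. Small heads are universal when they are combined with feed-forward layers (Yun et al., 2020; Kajitsuka and Sato, 2024), whereas we study the attention layer itself. Ông and Bökman (2026) study which multihead softmax layers are exactly equivariant. Alexandr, Duan and Montúfar (2026) find polynomial relations among the coefficients of unnormalized self-attention. The representation (1) also appears in Villar et al. (2021).

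We use an idea from the theory of ridge functions: approximation is governed by the polynomials that vanish on the admissible directions (Vostrecov and Kreines, 1961; Lin and Pinkus, 1993). Differential equations of a related kind describe the range of the X-ray transform (John, 1938). Our task is to find the admissible directions in the space of Gram matrices, and to show that value matrices do not add any.

### 2.2 Factor analysis

The $k$-factor model consists of the covariance matrices $AA^T+D$, with $A\in\mathbb R^{n\times k}$ and $D$ positive diagonal. Its algebraic constraints are the polynomials that vanish on the off-diagonal part of every $AA^T$. They include the minors of order $k+1$ with disjoint row and column sets. For $k=1$ these are the tetrads, which originate in the work of Spearman (1904). There are other constraints as well, beginning with the pentad of Kelley (1928) for $k=2$, $n=5$.

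Constraints exist exactly when $k<L(n)$. This bound is due to Ledermann (1937); see Drton, Sturmfels and Sullivant (2007) for an algebraic treatment.

## 3 Equivariant functions reached by many heads

In this section and the next we assume $2\le n\le d$. Matrices carry the Frobenius inner product and norm.

### 3.1 Heads and input sequences

We prove the negative results for a class larger than (2), and the positive results for a smaller one.

**Definition 1.** A *head of size $k$* is a function
$$h(X)=WXg_1(Z^TX)+g_2(Z^TX),$$
where $Z\in\mathbb R^{d\times k}$, $W\in\mathbb R^{d\times d}$, and $g_1,g_2$ are polynomially bounded Borel functions with values in $\mathbb R^{n\times n}$ and $\mathbb R^{d\times n}$. The head is *plain* if $W=I$, $g_2=0$ and $g_1$ is a polynomial. A *layer of size $k$* is any finite sum of heads of size $k$.

This covers residual connections, masks, and additive or rotary position encodings. The term $g_2$ also covers the knowledge term $Zg_2$ of Ma and Ying, once $X^TX$ is removed from its inputs.

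Let $\mathcal C$ be a compact convex set of positive semidefinite $n\times n$ matrices that contains a positive definite matrix. The admissible inputs are
$$\mathcal X=\{X\in\mathbb R^{d\times n}:X^TX\in\mathcal C\}.$$
The relative interior $\Omega$ of $\mathcal C$ consists of positive definite matrices. Let $\mathcal T$ be the linear span of $\mathcal C-\mathcal C$, and let $\pi$ be the orthogonal projection onto $\mathcal T$. The two main cases are the following.

- *Bounded tokens*, $\|\mathbf x_i\|\le1$. Here $\mathcal T$ contains all symmetric matrices.
- *Normalized tokens*, $\|\mathbf x_i\|=1$. Here $\pi$ sets the diagonal to zero.

The $L^1$ norm refers to any orthogonally invariant distribution on $\mathcal X$ under which $X^TX$ has a positive continuous density on $\Omega$. Independent uniform tokens on the ball or the sphere are examples.

### 3.2 Differential equations for the coefficients

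Let $\mathcal I_k$ be the ideal of real polynomials $p$ on $\mathcal T$ such that
$$p\big(\pi(AA^T)\big)=0\qquad\text{for all }A\in\mathbb R^{n\times k}.$$
This ideal is homogeneous, because the matrices $\pi(AA^T)$ form a cone. Write $p(\partial)$ for the constant-coefficient operator with $p(\partial)e^{\langle S,G\rangle}=p(S)e^{\langle S,G\rangle}$ for $S\in\mathcal T$. For normalized tokens, $\mathcal I_k$ is the ideal of the $k$-factor model, and $p(\partial)$ is obtained by substituting $\frac12\partial/\partial G_{ij}$ for $S_{ij}$.

Let $f:\mathcal X\to\mathbb R^{d\times n}$ be continuous and orthogonal equivariant. By Proposition 1 of Ma and Ying (2022), it has the form (1). On $\Omega$ the coefficient $g$ is unique and continuous, since $g(G)=G^{-1/2}U^Tf(UG^{1/2})$ for any $U\in\mathbb R^{d\times n}$ with orthonormal columns.

**Proposition 1.** *Let $f(X)=Xg(X^TX)$ be continuous on $\mathcal X$, and let $k\ge1$. The following are equivalent.*

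*(a) $f$ is a uniform limit on $\mathcal X$ of sums of plain heads of size $k$.*

*(b) $f$ is an $L^1$ limit of layers of size $k$.*

*(c) Every entry of $g$ satisfies $p(\partial)g_{ij}=0$ on $\Omega$, in the sense of distributions, for all $p\in\mathcal I_k$.*

The proof is in Appendix A. It rests on an exchange between embedding directions and positions. Polynomials in $Z^TX$ are spanned by the powers of $\operatorname{tr}(Z^TXA)$. Each such power depends only on $XA$, that is, on $k$ linear combinations of the tokens. After averaging over embeddings, it depends only on the $k\times k$ matrix $A^TGA$. Thus $k$ knowledge vectors turn into $k$ factors.

**Definition 2.** The *knowledge size* $\kappa(f)$ is the least $k\ge1$ for which the conditions of Proposition 1 hold.

**Remark 1.** The equivalence of (a) and (b) shows that value matrices never reduce the knowledge needed for an equivariant target. If $f$ is also permutation equivariant, the heads in (a) can be chosen permutation equivariant. Indeed, one can replace $g_1(Y)$ by the average of $Pg_1(YP)P^T$ over permutation matrices $P$, provided $\mathcal X$ is permutation invariant.

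### 3.3 The knowledge needed for universality

**Proposition 2.** *The maximum of $\kappa(f)$ over continuous orthogonal equivariant functions is $n$ for bounded tokens, and $L(n)$ for normalized tokens.*

*Proof.* If $\mathcal I_k=0$, condition (c) is empty. Otherwise, take a nonzero homogeneous $p\in\mathcal I_k$. Then $g(G)=p(\pi G)I$ violates (c), since $p(\partial)p>0$. So we must decide when $\mathcal I_k=0$.

For bounded tokens, $\det\in\mathcal I_k$ if $k<n$, while the matrices $AA^T$ contain an open set if $k=n$.

For normalized tokens we recall the classical count. Let $k\le n$, and let $A$ have rank $k$. The differential of $A\mapsto\pi(AA^T)$ fails to be onto exactly when some nonzero $N\in\mathcal T$ has $NA=0$. Let the columns of $V\in\mathbb R^{n\times(n-k)}$ span $\ker A^T$. The symmetric solutions of $NA=0$ are $N=V\Lambda V^T$ with $\Lambda$ symmetric. The zero diagonal imposes $n$ equations $\mathbf v_i^T\Lambda\mathbf v_i=0$, where $\mathbf v_i^T$ are the rows of $V$.

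If $\binom{n-k+1}2>n$, there is always a nonzero solution. By the Jacobian criterion, the off-diagonal entries of $AA^T$ are algebraically dependent, so $\mathcal I_k\ne0$.

If $\binom{n-k+1}2\le n$, choose $A$ so that the rows of $V$ include all vectors $\mathbf e_a$ and $\mathbf e_a+\mathbf e_b$ with $a<b$. Then $\Lambda=0$, so the image contains an open set and $\mathcal I_k=0$. The inequality $\binom{n-k+1}2\le n$ is equivalent to $k\ge L(n)$. ∎

Normalizing the tokens therefore saves about $\sqrt{2n}$ knowledge vectors in each head.

## 4 One and two layers of self-attention

In this section the tokens are normalized. We first ask which patterns of inner products can be handled by small heads. Let $\Gamma$ be a graph on the positions $1,\dots,n$ with at least one edge. Let $\kappa(\Gamma)$ be the maximum of $\kappa(f)$ over functions whose coefficients depend only on the entries $G_{ij}$ with $ij\in\Gamma$.

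**Proposition 3.** *The number $\kappa(\Gamma)$ lies between the matching number and the vertex cover number of $\Gamma$. It equals $1$ if and only if the edges of $\Gamma$ form a star or a triangle.*

*Proof.* Let $\mathcal T_\Gamma$ consist of the matrices in $\mathcal T$ supported on $\Gamma$. If $p$ vanishes on $\mathcal T_\Gamma$, each monomial of $p$ contains a variable outside $\Gamma$. Then $p(\partial)$ annihilates the coefficients under consideration.

If $s_j=0$ and $\mathbf a=\varepsilon^{-1}\mathbf e_j+\varepsilon\mathbf s$, then
$$\pi(\mathbf a\mathbf a^T)\longrightarrow\mathbf e_j\mathbf s^T+\mathbf s\mathbf e_j^T\qquad(\varepsilon\to0).$$
Use one such column for each vertex of a cover of size $k$. This shows that $\mathcal I_k$ vanishes on $\mathcal T_\Gamma$, and gives the upper bound.

If $i_0j_0,\dots,i_kj_k$ is a matching, then $p=\det(S_{i_aj_b})_{a,b}$ belongs to $\mathcal I_k$, and $p(\partial)\prod_aG_{i_aj_a}\ne0$. This gives the lower bound.

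A graph with no two disjoint edges is a star or a triangle. A star has a cover of size one. For a triangle, the vectors $(a_1a_2,a_1a_3,a_2a_3)$ contain an open subset of $\mathbb R^3$, so $\mathcal I_1$ vanishes on $\mathcal T_\Gamma$. ∎

Now consider ordinary self-attention with identity value matrix and a score matrix proportional to the identity:
$$\operatorname{Attn}(X)=X+X\,\mathcal S(\beta X^TX),\qquad\beta\in\mathbb R\setminus\{0\},\tag{5}$$
where $\mathcal S$ is the softmax over each column. Column $j$ of the coefficient matrix depends only on the star centered at $j$. Since condition (c) applies entry by entry, $\kappa(\operatorname{Attn})=1$. The same argument applies to any continuous rule that turns the scores of one query into weights. This is consistent with the random-feature expansions of the softmax kernel (Choromanski et al., 2021).

A second application of the same layer moves the knowledge size from its smallest possible value to its largest.

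**Proposition 4.** *For all $2\le n\le d$ and every real $\beta\ne0$,*
$$\kappa(\operatorname{Attn}\circ\operatorname{Attn})=L(n).$$
*In particular, if $k<L(n)$, the $L^1$ distance from $\operatorname{Attn}\circ\operatorname{Attn}$ to the set of all layers of size $k$ is positive.*

The proof is in Appendix B. It does not require generators of $\mathcal I_k$. We continue the coefficients to complex Gram matrices, where the first softmax is periodic. Moving far along a period isolates the second softmax, whose poles exclude every homogeneous equation.

**Remark 2.** The target in Proposition 4 is permutation equivariant, and is described by one parameter for all $n$. So neither the permutation symmetry nor the finite information principle of Ma and Ying lowers the threshold $L(n)$.

## 5 Practical considerations

We now consider sequences longer than the embedding dimension, the size of the error, and other common forms of heads.

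#### Long sequences

For long sequences there are targets on which every layer does no better than the zero function.

**Proposition 5.** *Let $k<d$ and $n\ge2k+3$, and let the tokens be independent and uniform on the unit sphere. Let every column of $f(X)$ be*
$$\mathbf x_n\det\big(\mathbf x_i^T\mathbf x_{k+1+j}\big)_{i,j=1}^{k+1}.$$
*Then $\mathbb E\|F-f\|^2\ge\mathbb E\|f\|^2>0$ for every layer $F$ of size $k$.*

*Proof.* The determinant is not identically zero, since $k+1\le d$. It suffices to show that $f$ is orthogonal to each head $h$.

Write $\mathbf x_i=\mathbf u_i+\mathbf v_i$, where $\mathbf u_i$ is the projection onto the column space of $Z$. Changing the sign of one $\mathbf v_i$ preserves both the distribution and $Z^TX$. Expand the determinant using $\mathbf x_i^T\mathbf x_l=\mathbf u_i^T\mathbf u_l+\mathbf v_i^T\mathbf v_l$. The terms without any $\mathbf v_i$ sum to zero, because the $\mathbf u_i$ span at most $k$ dimensions. Every other term is odd in at least two of $\mathbf v_1,\dots,\mathbf v_{2k+2}$.

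Each entry of $\mathbf x_n^Th(X)$ is a sum of terms involving at most one of these vectors. Hence every product is odd in some $\mathbf v_i$, and has mean zero. ∎

For $n>2d$, universality therefore requires $k=d$. This value suffices, by taking $Z=I$.

For $d<n\le2d$, the threshold for uniform approximation lies between $L(d)>d-\sqrt{2d}$ and $d$. For the lower bound, use a target that depends on the first $d$ tokens, and restrict to inputs whose other tokens repeat $\mathbf x_1$.

#### Least squares

The function $f(X)=X(X^TX)^{-1}$ solves least squares: $f(X)\mathbf y$ is the minimum-norm solution of $X^T\mathbf w=\mathbf y$. For this target we can determine how fast the error decreases with $k$. Write $(n)_r=n(n-1)\cdots(n-r+1)$.

**Proposition 6.** *Let $X$ have independent standard Gaussian entries, with $d\ge n+2$, and let $f(X)=X(X^TX)^{-1}$. Every layer $F$ of size $k$ satisfies*
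$$\mathbb E\|F-f\|^2\ \ge\ \sum_{r=k+2}^n\frac2{r(r+1)}\,\frac{(n)_r}{(d)_r}.\tag{6}$$
*Let $\varepsilon_k=\inf_F\mathbb E\|F-f\|^2/\mathbb E\|f\|^2$. If $k$ is fixed and $n,d\to\infty$ with $n/d\to\gamma\in(0,1)$, then*
$$\frac{2(1-\gamma)}{(k+2)(k+3)}\,\gamma^{k+1}\le\liminf\varepsilon_k\le\limsup\varepsilon_k\le4\gamma^{k+1}.$$

The proof is in Appendix C. The upper bound uses $Xq(X^TX)$, where $q$ is the polynomial of degree $k$ from Chebyshev iteration. In terms of the exponential rate, one more knowledge vector is worth one more iteration. Neither extra heads nor nonpolynomial coefficients improve this rate.

#### Richer heads

Two extensions of Definition 1 are worth at most one knowledge vector.

First, Ma and Ying consider $V\sigma(UXg(Z^TX))$ with an elementwise activation $\sigma$. The neuron with input weights $\mathbf u$ is a function of $[Z,\mathbf u]^TX$. A sum of such heads is thus a layer of size $k+1$, for any polynomially bounded activation.

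Second, Amsel et al. let column $j$ of the coefficient matrix depend on the whole query $\mathbf x_j$, as well as on $Z^TX$. Polynomials in these inputs are spanned by products $q(Z^TX)(\mathbf z^T\mathbf x_j)^r$. On $\mathcal X$, such a head is therefore an $L^1$ limit of layers of size $k+1$.

In particular, for $n\le d$, ordinary multihead attention with key dimension at most $L(n)-2$ cannot approximate two layers of (5), however many heads it has.

## 6 Summary

Adding heads does not in general replace the Gram matrix. The equivariant functions reached by heads with $k$ knowledge vectors are the solutions of the $k$-factor equations, and the Ledermann bound is the exact threshold for universality. One layer of self-attention has the smallest possible knowledge size, and two layers have the largest.

Several questions remain. We have not determined the exact threshold for $d<n\le2d$, and we do not estimate the positive distance in Proposition 4. Proposition 1 gives no bound on the number of heads. Our lower bounds also do not cover a feed-forward network applied after the heads are summed.

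## A Proof of Proposition 1

We use two classical results.

- *First fundamental theorem* (Weyl, 1946). An $O(d)$-invariant polynomial in several vectors is a polynomial in their inner products.
- *Malgrange's approximation theorem* (Hörmander, 1990, Section 7.6). On a convex open set, every smooth solution of a finite system $p_i(\partial)u=0$ is a locally uniform limit of finite sums of solutions of the form polynomial times exponential.

Let $\mathcal P_k$ be the span of the polynomials $G\mapsto\langle AA^T,G\rangle^r$, for $A\in\mathbb R^{n\times k}$ and $r\ge0$. If $p$ is homogeneous of degree $m\le r$ on $\mathcal T$, then
$$p(\partial)\langle S,G\rangle^r=(r)_m\,p(\pi S)\,\langle S,G\rangle^{r-m}.\tag{7}$$
Hence $\mathcal I_k$ annihilates $\mathcal P_k$. For a function $h$ of $X$, define its average over embeddings by
$$\bar h(X)=\int_{O(d)}Q^Th(QX)\,dQ.$$

**Lemma 1.** *(i) If the entries of $g$ belong to $\mathcal P_k$, then $Xg(X^TX)$ is a finite sum of plain heads of size $k$.*

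*(ii) If $h$ is a head of size $k$ with polynomial $g_1,g_2$, then $\bar h(X)=Xg(X^TX)$ for some $g$ with entries in $\mathcal P_k$.*

*Proof.* (i) For a standard Gaussian $Z\in\mathbb R^{d\times k}$,
$$\mathbb E_Z\big[\operatorname{tr}(Z^TXA)\big]^{2r}=(2r-1)!!\,\|XA\|^{2r}=(2r-1)!!\,\langle AA^T,X^TX\rangle^r.$$
The integrands lie in a finite-dimensional space of polynomials in $X$. So the expectation is a finite linear combination of them. Each is a polynomial in some $Z^TX$, which proves (i).

(ii) Powers of linear forms span all polynomials, and the linear forms in $Z^TX$ are $\operatorname{tr}(Z^TXA)$. By linearity we may assume
$$h(X)=(WXC+D)\,u(XA),$$
where $C,D$ are constant matrices and $u$ is a scalar polynomial. With $Y=XA$, we have $\bar h(X)=\Theta(Y)XC+\theta(Y)$, where
$$\Theta(Y)=\int Q^TWQ\,u(QY)\,dQ,\qquad\theta(Y)=\int Q^TD\,u(QY)\,dQ.$$
The polynomials $\mathbf v^T\Theta(Y)\mathbf w$ and $\mathbf v^T\theta(Y)$ are invariant under a simultaneous orthogonal transformation of $Y,\mathbf v,\mathbf w$. They are linear in each auxiliary vector that appears. The first fundamental theorem gives
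$$\Theta(Y)=aI+YbY^T,\qquad\theta(Y)=Yc,$$
where the scalar $a$ and the matrices $b,c$ are polynomials in $Y^TY=A^TGA$. Therefore $\bar h(X)=Xg(G)$ with
$$g=aC+Ac+Ab\,A^TGC.$$

Polynomials in $A^TGA$ are spanned by the powers $\langle A\Sigma A^T,G\rangle^r$ with $\Sigma$ positive definite, since such $\Sigma$ form an open set. These powers belong to $\mathcal P_k$. This handles the first two terms.

For the third term, let $B\in\mathbb R^{n\times k}$. Then
$$\frac{d}{dt}\Big|_{t=0}\big\langle(A+tB)\Sigma(A+tB)^T,G\big\rangle^{r+1}=2(r+1)\langle A\Sigma A^T,G\rangle^r\operatorname{tr}(\Sigma A^TGB).$$
The left side belongs to $\mathcal P_k$, being the derivative of a curve in a finite-dimensional subspace of $\mathcal P_k$. Since $\Sigma$ is invertible, the last factor runs through all linear forms in $A^TG$ as $B$ varies. So $\mathcal P_k$ contains every product of a polynomial in $A^TGA$ with an entry of $A^TG$. ∎

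We now prove the proposition. Clearly (a) implies (b).

**(b) implies (c).** The distribution of $Z^TX$ has compact support, so polynomials are dense in its $L^1$ space. We may therefore assume that the approximating layers $F_m$ have polynomial coefficient functions.

Averaging is a contraction on $L^1$, and it fixes $f$. By Lemma 1(ii), $Xg_m(X^TX)\to Xg(X^TX)$ in $L^1$, where the entries of $g_m$ belong to $\mathcal P_k$. On a compact subset of $\Omega$, both the density of $G$ and its least eigenvalue are bounded below. Hence $g_m\to g$ in $L^1_{\rm loc}(\Omega)$. The equations $p(\partial)g_m=0$ pass to the limit.

**(c) implies (a).** The coefficient $g$ may be unbounded near singular matrices, so we first move away from them. Fix $G_0\in\Omega$. For $G\in\mathcal C$ and $0<t\le\frac12$, put $G^{(t)}=(1-t)G+tG_0\in\Omega$. We claim that
$$Xg(G^{(t)})\to f(X)\quad\text{uniformly on }\mathcal X\text{ as }t\to0.\tag{8}$$

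Write $X=UG^{1/2}$, where $U$ has orthonormal columns. Then
$$Xg(G^{(t)})=UJU^Tf\big(U(G^{(t)})^{1/2}\big),\qquad J=G^{1/2}(G^{(t)})^{-1/2}.$$
Since $G\preceq2G^{(t)}$, we have $\|J\|_{\rm op}\le\sqrt2$. Take any sequence of pairs $(X,t)$ with $t\to0$. Along a subsequence, $U,G,J$ converge to limits $U_*,G_*,J_*$, and $J_*G_*^{1/2}=G_*^{1/2}$. Put $X_*=U_*G_*^{1/2}$. By (1), $f(X_*)=X_*c$ for some matrix $c$. The expression above therefore converges to $U_*J_*G_*^{1/2}c=f(X_*)$. So does $f(X)$, and (8) follows.

Now fix $t$. Because $\mathcal I_k$ is homogeneous, $G\mapsto g(G^{(t)})$ solves the same equations on a convex neighborhood of $\mathcal C$ in $G_0+\mathcal T$. Mollification approximates it uniformly on $\mathcal C$ by smooth solutions on a smaller convex neighborhood. Apply Malgrange's theorem to a finite set of generators of $\mathcal I_k$, and take real parts. This approximates the smooth solutions by entire ones. By homogeneity again, each homogeneous Taylor term of an entire solution, expanded at $G_0$, is a solution.

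Let $q$ be such a term, of degree $r$. The pairing $(p,q)\mapsto p(\partial)q$ is nondegenerate on forms of degree $r$ on $\mathcal T$. By (7), the forms that annihilate all the powers $\langle\pi(AA^T),\cdot\rangle^r$ are exactly those in $\mathcal I_k$. These forms also annihilate $q$. Hence $q$ is a linear combination of
$$\langle\pi(AA^T),G-G_0\rangle^r=\big(\langle AA^T,G\rangle-\langle AA^T,G_0\rangle\big)^r.$$
Thus each entry of $g(G^{(t)})$ is a uniform limit on $\mathcal C$ of elements of $\mathcal P_k$. Lemma 1(i) and (8) give (a). ∎

## B Proof of Proposition 4

Put $R(G)=I+\mathcal S(\beta G)$, so that $\operatorname{Attn}(X)=XR(G)$. The first column of the coefficient matrix of $\operatorname{Attn}\circ\operatorname{Attn}$ is
$$\phi(G)=R(G)\Big[\mathbf e_1+\mathcal S\big(\beta R(G)^TGR(G)\mathbf e_1\big)\Big].$$
The diagonal of $G$ is fixed at $1$, and the coordinates are $G_{lj}$ for $l<j$. Let $p$ be homogeneous of degree $m\ge1$, and suppose $p(\partial)\phi=0$ on $\Omega$. We show that $p=0$. Condition (c) then forces $\mathcal I_k=0$, and the result follows from Proposition 2 and its proof.

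The function $\phi$ is holomorphic on the set of complex $G$ where its softmax denominators do not vanish. This set contains all real $G$. It is connected, since it is obtained by removing a proper analytic subset twice in succession. Hence $p(\partial)\phi=0$ on the whole set.

**Step 1: isolating the second softmax.** Fix a real $H\in I+\mathcal T$ and an integer matrix $B\in\mathcal T$. Define
$$\sigma(H)=R(H)^TBR(H)\mathbf e_1\in\mathbb R^n,\qquad\lambda_j=\nabla\sigma_j(H).$$
For a positive integer $t$ and a complex symmetric $Y$ with zero diagonal, put
$$G_t(Y)=H+\frac{2\pi\mathrm i\,t}{\beta}B+\frac Yt.$$
By periodicity, $R(G_t(Y))=R(H+Y/t)$. The argument of the second softmax at $G_t(Y)$ is therefore
$$\mathbf b+2\pi\mathrm i\,t\,\sigma(H)+2\pi\mathrm i\,(\lambda_j\cdot Y)_{j=1}^n+O(1/t),\qquad\mathbf b=\beta R(H)^THR(H)\mathbf e_1\in\mathbb R^n.$$
The error is uniform for bounded $Y$. By Dirichlet's approximation theorem, there is a sequence $t\to\infty$ along which $t\sigma(H)\to0$ modulo $\mathbb Z^n$. Along this sequence,
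$$\phi(G_t(Y))\to R(H)\Big[\mathbf e_1+\mathcal S\big(\mathbf b+2\pi\mathrm i(\lambda_j\cdot Y)_j\big)\Big]$$
uniformly on a complex neighborhood of $Y=0$.

Since $p$ is homogeneous, $p(\partial_Y)$ annihilates each $\phi(G_t(Y))$. It therefore annihilates the limit. The matrix $R(H)$ is strictly diagonally dominant by columns, hence invertible. Taking the first entry of the softmax, we obtain
$$p(\partial_Y)\frac1\Phi=0,\qquad\Phi(Y)=1+\sum_{j\ge2}\exp\big(b_j-b_1+2\pi\mathrm i(\lambda_j-\lambda_1)\cdot Y\big).\tag{9}$$

**Step 2: the poles.** We use the classical fact that poles of a solution lie on characteristic hypersurfaces. The function $\Phi^{m+1}p(\partial)(1/\Phi)$ is entire, and is identically zero by (9). At a zero of $\Phi$ it equals a nonzero constant times $p(\nabla\Phi)$. So $p(\nabla\Phi)=0$ wherever $\Phi=0$.

Suppose that the vectors $\lambda_j-\lambda_1$, $j\ge2$, are linearly independent. Then the exponentials in (9) can take any nonzero values $c_2,\dots,c_n$. If these values sum to $-1$, we get $p\big(\sum_{j\ge2}c_j(\lambda_j-\lambda_1)\big)=0$. Homogeneity and continuity give
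$$p\Big(\sum_{j=1}^nc_j\lambda_j\Big)=0\qquad\text{whenever }\sum_{j=1}^nc_j=0.\tag{10}$$

**Step 3: choosing $H$ and $B$.** Let
$$\mathbf w=(0,1,\dots,n-1)^T,\qquad B=\mathbf e_1\mathbf w^T+\mathbf w\mathbf e_1^T,\qquad s=\sum_jw_j.$$
Given arbitrary positive numbers $u_{lj}$, choose $H$ by $e^{\beta(H_{lj}-1)}=\varepsilon u_{lj}$. As $\varepsilon\to0$, with $\mathbf v=\mathbf e_l-\mathbf e_j$,
$$R(H)=2I+O(\varepsilon),\qquad\frac{\partial R}{\partial H_{lj}}=-\beta\varepsilon u_{lj}\big(\mathbf v\mathbf v^T+O(\varepsilon)\big).$$
Consequently
$$\frac{\partial\sigma}{\partial H_{lj}}=-2\beta\varepsilon u_{lj}\big(\mathbf a_{lj}+O(\varepsilon)\big),\qquad\mathbf a_{lj}=(\mathbf v\mathbf v^TB+B\mathbf v\mathbf v^T)\mathbf e_1.\tag{11}$$
Explicitly,
$$\mathbf a_{lj}=(w_l-w_j)(\mathbf e_l-\mathbf e_j)\quad(2\le l<j),\qquad\mathbf a_{1j}=\mathbf w+w_j\mathbf e_j-2w_j\mathbf e_1.$$

We check the independence required in Step 2. Suppose $\mathbf c$ has sum zero and is orthogonal to all $\mathbf a_{lj}$. The first family forces $\mathbf c=\tau(1-n,1,\dots,1)^T$. Then $\mathbf c\cdot\mathbf a_{1j}=\tau\big(s+(2n-1)w_j\big)$, so $\tau=0$. By (11), the map $\mathbf c\mapsto\sum_jc_j\lambda_j$ is injective on vectors of sum zero for all small $\varepsilon$. Thus (10) applies.

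Take $\mathbf c=\mathbf w-s\mathbf e_1$, which has sum zero. For this vector,
$$\mathbf c\cdot\mathbf a_{lj}=(w_l-w_j)^2>0\quad(2\le l<j),\qquad\mathbf c\cdot\mathbf a_{1j}=\|\mathbf w\|^2+w_j^2+2sw_j>0.$$
Divide (10) by $(-2\beta\varepsilon)^m$ and let $\varepsilon\to0$. This gives
$$p\big((u_{lj}\,\mathbf c\cdot\mathbf a_{lj})_{l<j}\big)=0.$$
The $u_{lj}$ are arbitrary positive numbers, so $p$ vanishes on an open orthant. Hence $p=0$. ∎

## C Proof of Proposition 6

For a homogeneous polynomial $q$ in the entries of $X$, let $\tilde q=e^{-\Delta/2}q$ be the associated Hermite polynomial, where $\Delta$ is the Laplacian. The map $q\mapsto\tilde q$ commutes with derivatives, and Hermite polynomials of different degrees are orthogonal. We also use the standard identities
$$\mathbb E\big[\tilde q(X)e^{\mathrm i\langle M,X\rangle}\big]=q(\mathrm iM)e^{-\|M\|^2/2},\qquad\mathbb E\|\nabla\tilde q\|^2=(\deg q)\,q(\partial)q.\tag{12}$$

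Let $E_r(X)$ be the sum of the squares of all $r\times r$ minors of $X$, with $E_0=1$. By Cauchy–Binet, it is the $r$-th elementary symmetric function of the eigenvalues of $G$. We test against the mutually orthogonal fields $\Psi_r=\nabla\tilde E_r$.

**Orthogonality to heads.** Let $r\ge k+2$. Each $r\times r$ minor vanishes, together with its first derivatives, at matrices of rank at most $k$. Hence so does each entry $q$ of $\nabla E_r$. The first identity in (12) and its derivative in $M$ give
$$\mathbb E\big[\tilde q(X)\,\ell(X)\,e^{\mathrm i\langle M,X\rangle}\big]=0$$
for every affine function $\ell$ and every $M$ of rank at most $k$.

Take $M=ZA^T$ and let $A$ vary. Uniqueness of the Fourier transform gives $\mathbb E[\tilde q\,\ell\mid Z^TX]=0$. Therefore $\Psi_r$ is orthogonal to every head of size $k$.

**The norm of $\Psi_r$.** For an $r\times r$ matrix $Y$, Cayley's identity (see Caracciolo et al., 2013) states that
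$$\det(\partial_Y)(\det Y)^s=s(s+1)\cdots(s+r-1)(\det Y)^{s-1}.$$
The operator $E_r(\partial)$ is the sum of $\det(\partial_Y)^2$ over the $r\times r$ submatrices $Y$ of $X$. Each $\det(\partial_Y)^2E_r$ is a constant. We may thus compute it with the entries outside $Y$ set to zero, where $E_r=(\det Y)^2$. Its value is $(r+1)!\,r!$. By (12),
$$\mathbb E\|\Psi_r\|^2=2r\binom nr\binom dr(r+1)!\,r!=2r(r+1)(n)_r(d)_r.\tag{13}$$

**The correlation with $f$.** Minors are harmonic, and each minor of order $j-1$ lies in $(d-j+1)(n-j+1)$ minors of order $j$. Hence $\Delta E_j=2(d-j+1)(n-j+1)E_{j-1}$, and
$$\tilde E_r=\sum_{j=0}^r(-1)^{r-j}\binom{n-j}{r-j}(d-j)_{r-j}\,E_j.$$
The Gram matrix of $X+tf(X)$ is $G+2tI+O(t^2)$. Therefore $\langle f,\nabla E_j\rangle=2(n-j+1)E_{j-1}$. Using $\mathbb EE_j=\binom nj(d)_j$ and putting $i=j-1$, we obtain
$$\mathbb E\langle f,\Psi_r\rangle=2r\binom nr(d)_r\sum_{i=0}^{r-1}\binom{r-1}i\frac{(-1)^{r-1-i}}{d-i}=2(n)_r.\tag{14}$$
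The last step uses that the sum is a finite difference, equal to $(r-1)!/(d)_r$.

Bessel's inequality for $f-F$, with (13) and (14), proves (6). The inverse Wishart mean gives $\mathbb E\|f\|^2=\mathbb E\operatorname{tr}G^{-1}=n/(d-n-1)$. Keeping only the term $r=k+2$ in (6) gives the lower limit.

**The upper limit.** Let $T_{k+1}$ be the Chebyshev polynomial, and define $P$ and $q$ by
$$P(x)=\frac{T_{k+1}\big((1+\gamma-x)/(2\sqrt\gamma)\big)}{T_{k+1}\big((1+\gamma)/(2\sqrt\gamma)\big)}=1-xq(x).$$
Put $F(X)=d^{-1}Xq(G/d)$. Since $q$ has degree $k$, each entry of $q(G/d)$ is a sum of monomials that involve at most $k$ rows of $X$. So $F$ is a layer of size $k$, with coordinate vectors as knowledge. Its error is
$$\mathbb E\|F-f\|^2=\mathbb E\operatorname{tr}\big[G^{-1}P(G/d)^2\big].$$

The expected spectral moments of $G/d$ converge to those of the Marchenko–Pastur law $\mu_\gamma$. So does the moment of order $-1$, which equals $d/(d-n-1)\to(1-\gamma)^{-1}$. Since $x^{-1}P(x)^2-x^{-1}$ is a polynomial, the relative error converges to
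$$\frac{\int x^{-1}P(x)^2\,d\mu_\gamma(x)}{\int x^{-1}\,d\mu_\gamma(x)}.$$
On the support $[(1-\sqrt\gamma)^2,(1+\sqrt\gamma)^2]$ of $\mu_\gamma$, the numerator of $P$ is at most $1$ in absolute value. Its denominator is at least $\frac12\gamma^{-(k+1)/2}$. The limit is therefore at most $4\gamma^{k+1}$. ∎
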